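# Sketching Stochastic Valuation Functions One Item at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Vojnović and Wang on sketching the expected value of a function of independent random item values. Their theorem covers monotone, weakly homogeneous functions that are subadditive or submodular. It shows that $O(k\log k)$ support points per item preserve the value of every set of at most $k$ items up to a constant factor. Our proof rests on one inequality for a single random variable: exchanging the upper $\epsilon$-tail of an item for another tail with the same stand-alone expected value costs a factor of at most $1+\epsilon$. Both bounds of the theorem follow by exchanging the items in turn. The argument uses no earlier results on valuation functions, and it gives better constants for the same algorithm. As the discretization is refined, the approximation factor tends to the homogeneity tolerance $\eta$, where the earlier bound tends to $4\eta$.

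## 1 Introduction

The worth of a team, a slate of recommendations or a shortlist of bidders depends on individual values that are unknown when the set is chosen. A standard model gives the items independent random values $X_1,\ldots,X_n$ and gives a set $S$ the value $u(S)=\mathbb E[f(X_S)]$, where $f$ aggregates the values of its members. Since the item distributions may have large or infinite supports, one would like a short summary of each item from which $u$ can be recovered approximately.

Vojnović and Wang (2022) construct such a summary. They round small values to zero, round intermediate values down to a geometric grid, and collapse the upper $\epsilon$-tail to one point. Their main theorem (Theorem 3.1 there) compares $u$ with the set function $v$ defined by the rounded values. The main difficulty is the tail, where a value can move up or down by an arbitrarily large factor.

We prove this theorem, with sharper constants, by reducing that difficulty to one dimension. Fix the values of all items but one. The value of the set is at most the value of the fixed items plus the stand-alone value of the remaining item, and it is at least each of these two terms. Collapsing the tail preserves the mean of the second term. The error is therefore at most the first term, and it is incurred with probability at most $\epsilon$. So each item costs a factor of at most $1+\epsilon$.

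### 1.1 Related Work

Sketches of general set functions were studied by Goemans et al. (2009) in the submodular case and by Badanidiyuru et al. (2012) in the subadditive case, with approximation factors of order $\sqrt n$ up to logarithms. For stochastic valuations, Kleinberg and Raghu (2018) summarized items by test scores. Sekar et al. (2021) used such scores to obtain an $O(\log k)$-approximate sketch under an extended diminishing returns condition.

Mehta et al. (2020) combined tail replacement, removal of small values and geometric rounding in an approximation scheme for maximizing the expected maximum. With a threshold common to all items, they showed that these steps lose little. Liu (2026) uses related preprocessing for sums of top order statistics.

The closest work is that of Vojnović and Wang (2022), whose proof is the only earlier one we know of. It passes through three auxiliary set functions and four lemmas. It also invokes subadditivity of $u$, obtained with a result of Asadpour and Nazerzadeh (2016). Its central step estimates the value of a set by the larger of a truncated value and a sum of tail contributions, in the spirit of the core–tail decompositions of Li and Yao (2013) and Rubinstein and Weinberg (2015). The lower estimate requires isolating the event that exactly one item is in its tail. The estimates are then applied before and after the tails are collapsed, which loses a factor of $2$ in each direction.

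Our proof needs no such estimate, and it never considers which items are in their tails together. Exchanging independent variables one by one is the classical method of Lindeberg (1922); see also Chatterjee (2006). We keep two observations from Vojnović and Wang: rounding down costs no more than scaling by $1-\epsilon$, and small values can be charged to the tail. The algorithm and the function classes are also theirs.

### 1.2 Organization of the Paper

Section 2 fixes the notation. Section 3 recalls the algorithm and contains the theorem with its complete proof. Section 4 records a consequence for optimization, and Section 5 concludes. The appendix derives the corollary and two variants of the theorem.

## 2 Problem Formulation

The items $i\in\Omega=\{1,\ldots,n\}$ have independent non-negative values $X_i$ with distribution functions $P_i$. For $x\in\mathbb R_+^n$ and $S\subseteq\Omega$, write $x_S=\sum_{i\in S}x_ie_i$, where $e_1,\ldots,e_n$ is the standard basis. Given a measurable $f:\mathbb R_+^n\to\mathbb R_+$ and independent discretized values $Y_1,\ldots,Y_n$, we compare
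$$
u(S)=\mathbb E[f(X_S)]\qquad\text{and}\qquad v(S)=\mathbb E[f(Y_S)]
$$
on $\mathcal F_k=\{S\subseteq\Omega:|S|\le k\}$, where $k\ge1$. An *$\alpha$-sketch* of $u$ on $\mathcal F_k$ is a set function lying between $u/\alpha$ and $u$ on $\mathcal F_k$.

The *stand-alone value* of item $i$ is $f_i(t)=f(te_i)$. We write $\mathbb E[W;A]$ for $\mathbb E[W\mathbf 1_A]$.

### 2.1 Background on Function Classes

We call $f$ *monotone* if it is non-decreasing in each coordinate. It is *subadditive* if $f(x+y)\le f(x)+f(y)$ for all $x,y$, and *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$.

A monotone function in either class satisfies
$$
\max\{f(z),f_i(t)\}\;\le\; f(z+te_i)\;\le\; f(z)+f_i(t)\qquad\text{whenever } z_i=0. \tag{1}
$$
The left inequality is monotonicity. The right one is immediate for subadditive $f$. For submodular $f$, it holds because $z\vee te_i=z+te_i$ and $f\ge0$.

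## 3 Algorithm and Approximation Guarantees

### 3.1 Algorithm

Suppose that no $P_i$ has an atom of mass greater than $\Delta$. Fix $\epsilon\in(\Delta,1)$ and $a\in(0,1)$. For each item, let
$$
\tau_i=\inf\{x:P_i(x)\ge1-\epsilon\},\qquad A_i=\{X_i>\tau_i\},\qquad H_i=\mathbb E[f_i(X_i)\mid A_i].
$$
The algorithm of Vojnović and Wang outputs the distribution of the following function $Y_i$ of $X_i$.

- If $X_i\le a\tau_i$, then $Y_i=0$.
- If $a\tau_i<X_i\le\tau_i$, then $Y_i$ is the largest grid point $a\tau_i/(1-\epsilon)^j$, $j=0,1,\ldots$, that is smaller than $X_i$.
- If $X_i>\tau_i$, then $Y_i=f_i^{-1}(H_i)$.

As in their paper, the algorithm presupposes that $H_i$ is finite and has a preimage under $f_i$. Any preimage will do, and one exists whenever $f_i$ is continuous. Their notation suppresses the index on $f_i$; we keep it, and assume no symmetry of $f$.

Let $X_i'=X_i\mathbf 1\{X_i>a\tau_i\}$. We use three properties of the construction:

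**(a)** $\epsilon-\Delta\le\mathbb P(A_i)\le\epsilon$.

**(b)** Outside $A_i$, we have $(1-\epsilon)X_i'\le Y_i\le X_i$.

**(c)** On $A_i$, we have $f_i(Y_i)=\mathbb E[f_i(X_i)\mid A_i]\ge f_i(\tau_i)$.

Property (a) follows from $\mathbb P(X_i<\tau_i)\le1-\epsilon\le\mathbb P(X_i\le\tau_i)$. Property (b) holds because consecutive grid points have ratio $1-\epsilon$. Property (c) is the definition of $Y_i$ together with monotonicity of $f_i$.

### 3.2 Approximation Guarantees

#### 3.2.1 Weakly Homogeneous Functions

**Definition 3.1.** We say that $f$ is *weakly homogeneous with degree $d$ and tolerance $\eta$* over $[0,1]$ if
$$
\frac{\theta}{\eta}f(x)\le f(\theta x)\le\theta^df(x)\qquad\text{for all } x \text{ and all }\theta\in[0,1].
$$

Taking $\theta=1$ shows that $\eta\ge1$, except in the trivial case $f\equiv0$, which we set aside.

**Theorem 3.1.** *Let $f$ be a monotone function that is subadditive or submodular. Suppose that it is weakly homogeneous with degree $d$ and tolerance $\eta$ over $[0,1]$, and that $\epsilon\in(\Delta,1)$. Then every $S\in\mathcal F_k$ satisfies*
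$$
\frac{v(S)}{(1+\epsilon)^{k}}\;\le\; u(S)\;\le\;\left(\frac{\eta(1+\epsilon)^k}{1-\epsilon}+\frac{a^dk}{\epsilon-\Delta}\right)v(S). \tag{2}
$$
*In particular,*
$$
\frac12(1-\epsilon)^{k-1}(1-\Delta/\epsilon)\,v(S)\;\le\; u(S)\;\le\;2\eta\,\frac{1+a^dk/\epsilon-\Delta/\epsilon}{(1-\epsilon)^k(1-\Delta/\epsilon)^2}\,v(S). \tag{3}
$$

The bounds (3) are exactly the theorem of Vojnović and Wang. In (2), the factor $(1+\epsilon)^k$ pays for the tails, the factor $\eta/(1-\epsilon)$ for the grid, and the additive term for the small values. Their choice of parameters now gives the following.

**Corollary 3.1.** *Suppose also that $d>0$. Take $\epsilon=c/k$ with $c\in(\Delta k,1)$, and $a=\epsilon^{2/d}$. Then each $Y_i$ takes at most $3+\frac{2k}{cd}\ln\frac kc$ values, and $e^{-c}v$ is an $\alpha$-sketch of $u$ on $\mathcal F_k$ with*
$$
\alpha=\frac{\eta e^{2c}}{1-c}+\frac{ce^c}{1-\Delta k/c}.
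$$

For $\Delta=0$, this factor tends to $\eta$ as $c\to0$, while the factor obtained from (3) tends to $4\eta$. The maximum, sums of top order statistics, and the functions $(\sum_ix_i^r)^{1/r}$ with $r\ge1$ all have $d=\eta=1$. For these functions, $O(k\log k)$ points per item give a $(1+\delta)$-sketch for every fixed $\delta>0$.

**Proof of Theorem 3.1.** Both bounds come from the following lemma.

**Lemma 3.2.** *For each $i\in S$, let $U_i$ and $V_i$ be non-negative functions of $X_i$ such that*
$$
U_i\le V_i\ \text{ outside } A_i\qquad\text{and}\qquad\mathbb E[f_i(U_i);A_i]\le\mathbb E[f_i(V_i);A_i].
$$
*Then $\mathbb E[f(U_S)]\le(1+\epsilon)^{|S|}\,\mathbb E[f(V_S)]$.*

*Proof.* Fix $i\in S$ and $z\in\mathbb R_+^n$ with $z_i=0$. Then
$$
\begin{aligned}
\mathbb E[f(z+U_ie_i)]
&\le\mathbb E[f(z+U_ie_i);A_i^c]+\mathbb E[f_i(U_i);A_i]+\epsilon f(z)\\
&\le\mathbb E[f(z+V_ie_i);A_i^c]+\mathbb E[f_i(V_i);A_i]+\epsilon f(z)\\
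&\le(1+\epsilon)\,\mathbb E[f(z+V_ie_i)].
\end{aligned}
$$
The first line applies the right inequality of (1) on $A_i$ and uses $\mathbb P(A_i)\le\epsilon$. The second uses the hypotheses and monotonicity. The third holds because $f_i(V_i)$ and $f(z)$ are both at most $f(z+V_ie_i)$.

Now change $U_S$ into $V_S$ one coordinate at a time. When coordinate $i$ is changed, the other coordinates form a vector $z$ that is independent of $X_i$. Conditioning on $z$ and applying the display shows that each change costs a factor of at most $1+\epsilon$. ∎

*Lower bound.* By (b) and (c), the lemma applies with $U=Y$ and $V=X$. It gives $v(S)\le(1+\epsilon)^ku(S)$.

*Upper bound.* The vector $X_S$ arises from $X'_S$ by raising some coordinates $i\in S$ from zero to at most $a\tau_i$. Applying (1) to each of them, and then weak homogeneity, we get
$$
f(X_S)\;\le\; f(X_S')+\sum_{i\in S}f_i(a\tau_i)\;\le\;\frac{\eta}{1-\epsilon}\,f\big((1-\epsilon)X_S'\big)+a^d\sum_{i\in S}f_i(\tau_i). \tag{4}
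$$
By (b), (c) and $(1-\epsilon)X_i'\le X_i$, the lemma applies with $U=(1-\epsilon)X'$ and $V=Y$. Hence
$$
\mathbb E\big[f\big((1-\epsilon)X'_S\big)\big]\le(1+\epsilon)^kv(S).
$$
For $i\in S$, property (c) gives $f(Y_S)\ge f_i(\tau_i)$ on $A_i$, so $f_i(\tau_i)\le v(S)/(\epsilon-\Delta)$ by (a). Taking expectations in (4) proves (2).

*Comparison of constants.* Since $1+\epsilon$ is at most both $2$ and $1/(1-\epsilon)$, we have $(1+\epsilon)^k\le2/(1-\epsilon)^{k-1}$. This gives the lower bound in (3). Put $K=2\eta/(1-\epsilon)^k\ge1$ and $b=a^dk/(\epsilon-\Delta)$. The upper constant in (2) is at most $K+b\le K(1+b)$, while the upper constant in (3) equals $K(1+b)/(1-\Delta/\epsilon)$. ∎

**Distributions with arbitrary point masses.** The restriction on atoms disappears if the algorithm may split the atom at $\tau_i$, as in the top quantiles of Kleinberg and Raghu (2018). Realize $X_i$ as $\inf\{x:P_i(x)\ge\xi_i\}$, with the $\xi_i$ independent and uniform on $(0,1)$, and redefine $A_i=\{\xi_i>1-\epsilon\}$. Set $Y_i=f_i^{-1}(H_i)$ on this event, with $H_i=\mathbb E[f_i(X_i)\mid A_i]$, and round as before outside it.

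Then $X_i\ge\tau_i$ on $A_i$ and $X_i\le\tau_i$ outside $A_i$, so (b) and (c) still hold. Moreover, $\mathbb P(A_i)=\epsilon$. The same proof, with $U_i$ and $V_i$ regarded as functions of $\xi_i$, gives (2) with $\Delta=0$. No extra support points are needed.

#### 3.2.2 Other Structural Conditions

Vojnović and Wang give two variants of their theorem: one for extendable concave functions (their Theorem 3.7) and one under coordinate-wise weak homogeneity (their Theorem 3.8). Both follow from the argument above, as shown in Appendices A.2 and A.3.

## 4 Using the Sketch in Discrete Optimization

In the setting of Corollary 3.1, suppose that $S$ maximizes $v$ over $\mathcal F_k$ to within a factor $\rho$. Then every $S^*\in\mathcal F_k$ satisfies
$$
u(S^*)\le\alpha e^{-c}v(S^*)\le\alpha\rho\, e^{-c}v(S)\le\alpha\rho\,u(S).
$$
If $f$ is monotone and submodular, then so is $S\mapsto f(y_S)$ for each $y$, and hence so is $v$. The greedy algorithm then attains $\rho=e/(e-1)$ (Nemhauser et al., 1978). For $\eta=1$, $\Delta=0$ and small $c$, greedy selection on the sketch therefore has almost the same guarantee as greedy selection on $u$.

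## 5 Conclusion

The sketching theorem of Vojnović and Wang follows from a comparison for one random variable, repeated over the items of a set. Comparing $u$ and $v$ directly shortens the proof and removes the factor $4$ from the limiting guarantee. We have not addressed whether order $k\log k$ support points per item are necessary.

## Appendix A. Proofs of the Corollary and the Variants

### A.1 Proof of Corollary 3.1

We have $(1+\epsilon)^k\le e^c$ and
$$
\frac{a^dk}{\epsilon-\Delta}=\frac{k\epsilon^2}{\epsilon-\Delta}=\frac{c}{1-\Delta k/c}.
$$
Thus (2) gives $e^{-c}v(S)\le u(S)\le\alpha e^{-c}v(S)$. The number of grid points below $\tau_i$ is at most
$$
\left\lceil\frac{\ln(1/a)}{-\ln(1-\epsilon)}\right\rceil\le1+\frac{\ln(1/a)}{\epsilon}=1+\frac{2k}{cd}\ln\frac kc .
$$
The only other values of $Y_i$ are $0$ and $f_i^{-1}(H_i)$. ∎

### A.2 Extendable Concave Functions

In this variant, $f$ is the restriction of a monotone, subadditive and concave function $f^*:\mathbb R^n\to\mathbb R$. The conclusion is (3) with $d=\eta=1$.

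The hypothesis forces $f$ to be affine. Indeed, $f^*(x)+f^*(-x)$ is concave on $\mathbb R^n$ and, by subadditivity, bounded below by $f^*(0)$. It is therefore constant, so $f^*$ is convex as well as concave. In particular, the function $1-e^{-\lambda\sum_ix_i}$, which Vojnović and Wang give as an example, does not meet the hypothesis.

Theorem 3.1 now applies with $d=\eta=1$ to the monotone linear function $f-f(0)$, which has the same discretization as $f$. Adding $f(0)\ge0$ to both $u$ and $v$ preserves (2) and (3), because their lower constants are at most $1$ and their upper constants are at least $1$. ∎

### A.3 Coordinate-wise Conditions

In this variant, the inequalities of Definition 3.1 are assumed when a single coordinate is multiplied by $\theta$. The conclusion is (3) with $\eta/(1-\epsilon)^k$ replaced by $\eta^k/(1-\epsilon)^{2k-1}$.

Weak homogeneity was used only in (4). The bound $f_i(a\tau_i)\le a^df_i(\tau_i)$ concerns one coordinate and is unchanged. Scaling the coordinates in $S$ successively gives
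$$
f(X'_S)\le\left(\frac{\eta}{1-\epsilon}\right)^kf\big((1-\epsilon)X'_S\big).
$$
Hence (2) holds with $\eta/(1-\epsilon)$ replaced by its $k$th power. The comparison of constants, now with $K=2\eta^k/(1-\epsilon)^{2k-1}$, completes the proof. ∎
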